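# WEDGELETS: A SHORT PROOF OF NEAR-MINIMAXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho's theorem says that complexity-penalized wedgelet partitioning, applied to noisy pixel averages of an image with an α-Hölder edge, comes within a factor $O(\log n)$ of the minimax risk, simultaneously for $1\le\alpha\le2$. We give a short proof from first principles, including the oracle inequality and the minimax lower bound. The approximating wedges are convex hulls, chosen separately in each square. The noise is controlled by one exponential moment. The lower bound takes place inside one row of pixels.

The proof also repairs the original argument. For pixel averages, the minimax risk is of order $n^{-(4\alpha-1)/(2\alpha+1)}$ up to a logarithm, so the lower bound $n^{-2\alpha/(\alpha+1)}$ used in that argument is false when $\alpha>1$. The theorem holds nonetheless, because the wedgelet estimator attains the faster rate.

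*AMS subject classifications.* Primary 62G07, 62C20; secondary 62G20, 41A30.

*Key words and phrases.* Minimax estimation, horizon model, wedgelets, pixel averages, oracle inequalities.

## 1. Introduction.

Divide the unit square into $n^2$ pixels of side $1/n$, where $n=2^J\ge2$. For a function $f$ on the square, write $\tilde f$ for the array of its averages over the pixels. The data are

$$y=\tilde f+z, \tag{1.1}$$

where the entries of $z$ are independent $N(0,\sigma^2)$ and $\sigma>0$ is fixed. With $\|\cdot\|$ the Euclidean norm on arrays, the risk of an estimator and the minimax risk of a class $\mathscr F$ are

$$\mathrm{MSE}(\hat f,f)=n^{-2}E\|\hat f-\tilde f\|^2,\qquad M^*(n,\mathscr F)=\inf_{\hat f}\sup_{f\in\mathscr F}\mathrm{MSE}(\hat f,f). \tag{1.2}$$

**1.1. *The horizon model.*** Fix $1\le\alpha\le2$ and $C_1,C_\alpha>0$. The class $\mathscr F=\mathrm{HORIZ}^\alpha(C_1,C_\alpha)$ consists of the images

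$$f(x_1,x_2)=1_{\{x_2\ge H(x_1)\}}$$

whose horizon $H$ is $C_1$-Lipschitz on $[0,1]$ and satisfies

$$|H'(t)-H'(t')|\le C_\alpha|t-t'|^{\alpha-1}.$$

For $\alpha=1$, the last condition is replaced by the requirement that $H$ be $C_\alpha$-Lipschitz. Everything below holds whether or not one also requires $0\le H\le1$. Throughout, $K=C_1+2$ and logarithms are natural.

**1.2. *Near-minimaxity.*** The main result of Donoho [6, Theorem 7.1] concerns a wedgelet estimator $\hat f^*$ that does not depend on $\alpha$, $C_1$ or $C_\alpha$. It states that

$$\sup_{f\in\mathscr F}\mathrm{MSE}(\hat f^*,f)\le O(\log n)\cdot M^*(n,\mathscr F). \tag{1.3}$$

The argument in [6] approximates the horizon by a continuous chain of edgelets and bounds the error in $L^2$. It then quotes an oracle inequality, and quotes the lower bound

$$M^*(n,\mathscr F)\ge c\,n^{-2\alpha/(\alpha+1)}. \tag{1.4}$$

**1.3. *The effect of pixel averaging.*** The exponent in (1.4) is familiar from the theory of boundary fragments [11], but it does not fit the loss (1.2). Suppose two black-and-white images differ on a fraction $p$ of a pixel. That pixel contributes $p/n^2$ to their squared $L^2$ distance, but at most $p^2/n^2$ to the loss (1.2). When $\alpha>1$, the relevant $p$ tends to zero. We will see that the correct rate, up to a logarithm, is

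$$r_n=n^{-(4\alpha-1)/(2\alpha+1)}.$$

For $\alpha=2$ this is $n^{-7/5}$, which is smaller than the $n^{-4/3}$ of (1.4). We prove (1.3) by comparing both of its sides with $r_n$. No result of [6], of model selection theory or of minimax theory is assumed.

## 2. Edgelets and wedgelets.

The definitions in this section and the next are those of [6]. Dyadic squares are closed and have side at least $1/n$. Partitions are understood up to null sets.

Fix a dyadic resolution $\delta\le1/n$. The *vertices* of a dyadic square $S$ are the points spaced $\delta$ apart around $\partial S$, the corners included. An *edgelet* of $S$ is a segment joining two vertices. Unless it lies in a side of $S$, it cuts $S$ into two convex polygons, which we call *wedges* of $S$.

The *wedgelet dictionary* $\mathscr W(n,\delta)$ contains every $1_S$ and, for each cut of each $S$, the indicator of one of the two wedges. Which one is immaterial here. Put $N=\#\mathscr W(n,\delta)$. There are between $n^2$ and $2n^2$ dyadic squares, each with at most $4/\delta$ vertices, so

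$$n^2\le N\le 32\,n^2\delta^{-2}. \tag{2.1}$$

The following lemma rounds a half-plane to a wedge.

**LEMMA 2.1.** *Let $u(x)=x_2-\ell(x_1)$, where $\ell$ is affine with $|\ell'|\le C_1$. Let $A$ be the convex hull of the vertices of $S$ at which $u\ge0$. Then $A$ is a null set, a wedge of $S$, or $S$ itself, and*

$$S\cap\{u\ge K\delta\}\ \subset\ A\ \subset\ \{u\ge0\}.$$

## 3. Recursive partitioning.

Start from the unit square and, any number of times, replace a square by its four quarters. Then cut some of the final squares into two wedges each. The resulting set of pieces $\mathscr P$ is an *edgelet-decorated recursive dyadic partition* (ED-RDP). Let $L(\mathscr P)$ be the linear span of the arrays $\tilde 1_P$, $P\in\mathscr P$.

The indicator of any piece is a member of $\mathscr W(n,\delta)$ or a difference of two distinct members. So there are at most $N^2$ possible pieces, and

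$$\#\{\mathscr P:\ \#\mathscr P=k\}\le N^{2k}. \tag{3.1}$$

**DEFINITION 3.1.** Given a penalty $\lambda$ per piece, let $(\mathscr P^*,\hat f^*)$ minimize

$$\|y-h\|^2+\lambda\,\#\mathscr P$$

over all ED-RDPs $\mathscr P$ and all $h\in L(\mathscr P)$, with ties broken by any measurable rule. The *wedgelet estimator* is $\hat f^*$.

We measure approximation error directly on the pixels.

**LEMMA 3.2.** *Let $f\in\mathscr F$, and let $m\le n$ be a power of $2$. There are an ED-RDP $\mathscr Q$ and an array $h\in L(\mathscr Q)$ with*

$$\#\mathscr Q\le4Km,\qquad \|\tilde f-h\|^2\le4n^3\varepsilon^2,\qquad\text{where }\ \varepsilon=C_\alpha m^{-\alpha}+K\delta.$$

## 4. Proofs of key lemmas.

**4.1. *Proof of Lemma* 2.1.** The half-plane $\{u\ge0\}$ meets $\partial S$ in a connected set, so the selected vertices are consecutive. If none or all are selected, $A$ is empty or equals $S$. Otherwise, since the corners are vertices, $A$ is the convex hull of the arc of $\partial S$ from the first selected vertex to the last. If the chord of this arc lies in a side of $S$, then $A$ is null or equals $S$. If not, the chord is an edgelet that cuts off $A$ as a wedge.

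The second inclusion holds by convexity. For the first, note that $u$ changes by at most $K\delta$ between consecutive vertices. Hence a point of $\partial S$ with $u\ge K\delta$ lies between two selected vertices, and belongs to $A$. Any point of $S$ with $u\ge K\delta$ lies between two such boundary points, namely the ends of the level segment of $u$ through it. □

**4.2. *Proof of Lemma* 3.2.** Call a dyadic square *active* if the graph of $H$ meets its interior. On the interior of an inactive square, $f$ is constant. Over a dyadic interval of length $2^{-j}$, $H$ varies by at most $C_12^{-j}$, so there are at most $K2^j$ active squares of side $2^{-j}$.

Starting from the unit square, quarter every active square of side greater than $1/m$. This takes at most $K(m-1)$ splits, each of which adds three pieces. It leaves at most $Km$ active squares, all of side $1/m$.

For each remaining active square $S$, let $\ell$ be the Taylor polynomial of $H$ at the left end of the base of $S$, of degree $0$ if $\alpha=1$ and degree $1$ otherwise. Then $|\ell'|\le C_1$, and $|H-\ell|\le C_\alpha m^{-\alpha}$ on that base. Take $A$ from Lemma 2.1 and set $g=1_A$ on $S$. If $A$ is a wedge, cut $S$ along its edgelet. On the inactive squares set $g=f$.

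This produces an ED-RDP $\mathscr Q$ with $h=\tilde g\in L(\mathscr Q)$ and

$$\#\mathscr Q\le1+3K(m-1)+Km\le4Km.$$

We have $|f-g|\le1$, and by Lemma 2.1, $f=g$ almost everywhere outside the band $|x_2-H(x_1)|\le\varepsilon$. The band meets each column of pixels in area at most $2\varepsilon/n$. Therefore, for each column $i_1$,

$$\sum_{i_2}|\tilde f-\tilde g|^2(i_1,i_2)\le\Big(\sum_{i_2}|\tilde f-\tilde g|(i_1,i_2)\Big)^2\le(2n\varepsilon)^2. \tag{4.1}$$

Sum over the $n$ columns. □

## 5. Main result.

**THEOREM 5.1.** *Fix $\beta\ge6/5$ and $\xi\ge3$. Let $\hat f^*$ be the wedgelet estimator with*

$$\delta=2^{-\lceil J\beta\rceil},\qquad\lambda=\Big(\xi\sigma\big(1+\sqrt{2\log N}\big)\Big)^2. \tag{5.1}$$

*For every class $\mathscr F=\mathrm{HORIZ}^\alpha(C_1,C_\alpha)$ with $1\le\alpha\le2$, and every $n=2^J\ge2$,*

$$c\,r_n\ \le\ M^*(n,\mathscr F)\ \le\ \sup_{f\in\mathscr F}\mathrm{MSE}(\hat f^*,f)\ \le\ C\log(n)\,r_n, \tag{5.2}$$

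*where $c,C>0$ depend only on $C_1,C_\alpha,\sigma,\beta,\xi$. In particular,* (1.3) *holds.*

This contains Theorem 7.1 of [6], which assumes $\beta>4/3$ and $\xi>8$.

One scale serves for both the upper and the lower bound. For the rest of this section, $m$ is the smallest power of $2$ with $m\ge n^{3/(2\alpha+1)}$. Thus $r_n\le m/n^2<2r_n$. Since $1\le\alpha\le2$,

$$n^{3/5}\le m\le n\le m^\alpha,\qquad 2^{-5}\le n^3m^{-2\alpha-1}\le1. \tag{5.3}$$

**5.1. *Oracle inequality.***

**LEMMA 5.2.** *Suppose $\lambda\ge16\sigma^2\log(2N)$. For every $f$, every ED-RDP $\mathscr Q$ and every $h\in L(\mathscr Q)$,*

$$E\|\hat f^*-\tilde f\|^2\le2\big(\|h-\tilde f\|^2+\lambda\,\#\mathscr Q\big).$$

PROOF. Let $\Pi_{\mathscr P}$ be the orthogonal projection onto $L(\mathscr P)+\mathbb R\tilde f$, and put

$$X_{\mathscr P}=2\|\Pi_{\mathscr P}z\|^2-\lambda\,\#\mathscr P.$$

The error $e=\hat f^*-\tilde f$ lies in the range of $\Pi_{\mathscr P^*}$, so $2\langle z,e\rangle\le\frac12\|e\|^2+2\|\Pi_{\mathscr P^*}z\|^2$. By Definition 3.1,

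$$\|z-e\|^2+\lambda\,\#\mathscr P^*\le\|z-(h-\tilde f)\|^2+\lambda\,\#\mathscr Q.$$

Expanding the squares gives

$$\tfrac12\|e\|^2\le\|h-\tilde f\|^2+\lambda\,\#\mathscr Q-2\langle z,h-\tilde f\rangle+X_{\mathscr P^*}.$$

The inner product has mean zero, so it suffices to show that $EX_{\mathscr P^*}\le0$.

If $\#\mathscr P=k$, then $\Pi_{\mathscr P}$ has rank $d\le k+1\le2k$. Since $E\exp(\chi^2_d/4)=2^{d/2}$, we get $E\exp(X_{\mathscr P}/8\sigma^2)\le2^k(2N)^{-2k}$. By Jensen's inequality and (3.1),

$$\exp\Big(\frac{EX_{\mathscr P^*}}{8\sigma^2}\Big)\le\sum_{\mathscr P}E\exp\Big(\frac{X_{\mathscr P}}{8\sigma^2}\Big)\le\sum_{k\ge1}N^{2k}\,2^k\,(2N)^{-2k}=1.\qquad\square$$

**5.2. *Risk calculation.*** As $N\ge4$, the penalty (5.1) satisfies

$$\lambda\ge9\sigma^2(1+2\log N)\ge16\sigma^2\log(2N).$$

So we may apply Lemma 5.2 to the pair $(\mathscr Q,h)$ of Lemma 3.2. By (5.3), $n^3m^{-2\alpha}\le m$ and $n^3\delta^2\le n^{3-2\beta}\le n^{3/5}\le m$. Hence $n^3\varepsilon^2\le(C_\alpha+K)^2m$, and

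$$\sup_{f\in\mathscr F}\mathrm{MSE}(\hat f^*,f)\le8\big((C_\alpha+K)^2+K\lambda\big)\frac m{n^2}. \tag{5.4}$$

**5.3. *Lower bound.*** Let $\varphi(t)=t^2(1-t)^2$ on $[0,1]$ and $\varphi=0$ elsewhere. Then $0\le\varphi\le1$, $|\varphi'|\le1$, $\varphi'$ is $2$-Lipschitz, and $\int\varphi=1/30$. With $a=\min(1,C_1,C_\alpha/2)$, define

$$H_\omega(t)=\frac12+a\,m^{-\alpha}\sum_{k=0}^{m-1}\omega_k\,\varphi(mt-k),\qquad\omega\in\{0,1\}^m.$$

The bumps do not overlap, so $|H_\omega'|\le a$ and, for $\alpha>1$,

$$|H_\omega'(t)-H_\omega'(t')|\le2a\,m^{1-\alpha}\min(1,m|t-t'|)\le2a|t-t'|^{\alpha-1}.$$

Thus the corresponding images $f_\omega$ belong to $\mathscr F$.

Since $m^{-\alpha}\le1/n$, all these horizons stay in the row of pixels just above height $1/2$. In that row a pixel average equals $1-n\,\mathrm{Ave}(H_\omega-\frac12)$, the average being over the base of the pixel. Consequently

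$$\tilde f_\omega=\tilde f_0-\sum_k\omega_kv_k,$$

where the arrays $v_k$ are translates of one another, supported on disjoint blocks $B_k$ of $n/m$ pixels. On $B_k$, the entries of $v_k$ lie in $[0,anm^{-\alpha}]$ and have mean $anm^{-\alpha}/30$. By Cauchy–Schwarz and (5.3), the common norm $\rho=\|v_k\|$ satisfies

$$2^{-5}(a/30)^2\le\rho^2\le1. \tag{5.5}$$

Take any estimator $\hat f$. Fix $k$ and all bits of $\omega$ except $\omega_k$. For $\omega_k=b$, let $p_b$ be the density of $y$ and let $D_b(y)=\sum_{B_k}(\hat f-\tilde f_\omega)^2$. The triangle inequality gives $D_0+D_1\ge\rho^2/2$. The densities are Gaussian with means $\rho$ apart, so

$$\frac12\int(D_0p_0+D_1p_1)\ \ge\ \frac{\rho^2}4\int\min(p_0,p_1)\ =\ \frac{\rho^2}2\,\Phi\Big(-\frac\rho{2\sigma}\Big),$$

where $\Phi$ is the standard normal distribution function. Average over the other bits and sum over $k$. The maximum risk is at least the average risk, so (5.5) yields

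$$M^*(n,\mathscr F)\ge c\,\frac m{n^2},\qquad c=2^{-6}\Big(\frac a{30}\Big)^2\Phi\Big(-\frac1{2\sigma}\Big). \tag{5.6}$$

**5.4. *Completion of the proof.*** By (2.1) and $\delta^{-1}\le2n^\beta$, we have $\lambda=O(\log n)$. Since $r_n\le m/n^2<2r_n$, the bounds (5.4) and (5.6) give (5.2). □

## 6. Discussion.

**6.1. *Remarks.***

6.1.1. *The quoted lower bound.* We have

$$\frac{4\alpha-1}{2\alpha+1}-\frac{2\alpha}{\alpha+1}=\frac{\alpha-1}{(\alpha+1)(2\alpha+1)}.$$

So the upper bound in (5.2) disproves (1.4) for $1<\alpha\le2$. The bound (1.4) is the first display of [6, Section 7.3], and it is repeated for the same pixel model in [12, Theorem 1]. It follows that a risk bound of order $n^{-2\alpha/(\alpha+1)}\log n$, although true, is too weak to give (1.3). The missing power of $n$ comes from (4.1).

There is no conflict with [11], or with the white noise result in [13]. Their losses are measured on the continuum.

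6.1.2. *A smaller log factor.* Suppose $1\le\lambda\le n^3$, as is true for large $n$. In Section 5.2, take instead the smallest power of $2$ with $m\ge(n^3/\lambda)^{1/(2\alpha+1)}$. Then $m\le n$, and both $n^3m^{-2\alpha}$ and $n^3\delta^2$ are at most $\lambda m$. The risk is therefore

$$O(\lambda m/n^2)=O\big(\lambda^{2\alpha/(2\alpha+1)}r_n\big).$$

Hence the factor in (1.3) improves to $O((\log n)^{2\alpha/(2\alpha+1)})$.

6.1.3. *Notation for the penalty.* The criterion in Section 6 of [6] is printed with $\lambda^2\#\mathscr P$. However, equation (7.1) there defines $\lambda$ as the square in (5.1), and Section 6.3 there charges $\lambda$ per piece. We follow the latter convention, the one under which the penalty has the units of $\sigma^2$. If (5.1) were squared a second time, Remark 6.1.2 would give the factor $(\log n)^{4\alpha/(2\alpha+1)}$.

6.1.4. *Scope.* We have not addressed the fast algorithm of [6], or the extensions to Besov horizons and star-shaped sets in its Section 8.

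**6.2. *Relations to other work.***

6.2.1. *Wedgelet approximation.* The estimator, the statement (1.3) and the three-part plan of the proof are Donoho's [6], as is the count of dyadic squares along a Lipschitz graph. Führ, Demaret and Friedrich [9] give a later account of wedgelet approximation. In Lemma 2.1, one convex hull replaces the two rounds of vertex rounding and the matching of endpoints between squares in [6]. Neighboring wedges need not fit together, because (4.1) uses only the fact that the errors lie in a thin band.

Demaret, Friedrich, Liebscher and Winkler [5] prove almost sure $L^2$ rates for a general family of penalized partition estimators, including wedgelets. Their loss is measured on the continuum, and they take the optimal rate from the literature. We know of no earlier proof of (1.3) that avoids (1.4).

6.2.2. *Model selection.* Inequalities like Lemma 5.2 are due to Donoho and Johnstone [7] and to Birgé and Massart [3]. Dossal, Le Pennec and Mallat [8] give a simplified proof for libraries of orthonormal bases, using a concentration lemma.

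We claim no novelty for the ingredients of our version. The device of adjoining the true mean to each model appears in Giraud [10, Chapter 2]. Summing exponential moments against summable weights is familiar from complexity regularization; see Barron and Cover [2]. Together they bound the expectation directly, with no concentration inequality or integration of tails.

6.2.3. *Lower bounds and cell averages.* Section 5.3 is Assouad's hypercube argument [1], with the usual bumps of nonparametric regression. Confining the bumps to one row of pixels makes the model linear in $\omega$. Column sums of cell averages are a standard tool in numerical interface reconstruction; for that subject see Cohen, Mula and Somacal [4]. We have not seen the rate $r_n$ stated before for the problem (1.1)–(1.2).
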